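# Payment Schemes from Few Symbols: Tight Bounds on the Size of Deposits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A payment scheme charges the $n$ players of a game according to one symbol emitted by an oracle. We determine the worst-case deposit that makes honesty strictly rational when the oracle knows the play and may randomize, but has only $s$ symbols. For finite games of perfect information without chance, single deviators and $s\ge3$, it is $\Theta(n^{2/(s-2)})$ times the fine needed under full information. Thus a constant overhead takes $\Theta(\log n)$ symbols, whereas a deterministic oracle needs at least $n$. If the players move in a fixed order for $r$ rounds and each deviation must be charged one unit, the deposit is $\Theta(r+(nr)^{2/s})$. If they move simultaneously and honesty must be dominant by one unit, it is $\Theta(1+n/s)$. Forbidding rewards raises this to $\Theta(n/\sqrt s)$ for $s\le n$, and to $\Theta(\sqrt{n/\log(2s/n)})$ for $n\le s\le2^n$. All schemes must work without outside money, and all constants are absolute.

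## 1 Introduction

A protocol among rational agents can be protected by collateral: each agent locks up a deposit and loses some of it for misbehaving. The contract that holds the money rarely sees what the agents did. It sees a verdict from an oracle or a jury, usually drawn from a short list. If the list has an entry for every agent, the verdict can name the culprit. With a thousand agents and five possible verdicts it cannot, and we should expect to pay for this with larger deposits.

Schwartzbach [Sch22] models this situation by an *information structure*, which emits a random symbol at the end of a game, and a *payment scheme*, which turns the symbol into payments. He takes the information structure as given, computes optimal payments by linear programming, and states a lower bound on the deposit in terms of the number of symbols. The oracle, however, is also part of the design. This suggests a question about its alphabet.

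> *How large must the deposits be if we may choose any information structure with $s$ symbols?*

If only the first deviation had to be deterred, two symbols would do: report whether anybody cheated, and if so fine everybody. But security in [Sch22] is required in every subgame. Once somebody has cheated, the oracle must have something left with which to threaten the next agent. We show that this is a packing problem in the probability simplex, and we solve it up to constant factors.

### 1.1 Related Work

**Distributed Computing.** The closest work is [Sch22], whose model we use. Its Theorem 3 asserts a lower bound of $\Omega(\delta\sqrt n/s)$ on the deposit of every self-contained scheme with security level $\delta$. The dependence on $n$ cannot hold with a constant independent of the game: our Theorem 2 secures an $n$-player game with five symbols and deposit $O(\delta n^{2/5})$. The adversarial level agreements of George and Kamara [GK20] correspond to $n+1$ symbols that name the deviator.

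**Economics.** Collective penalties go back to Holmström [Hol82]. Li and Yang [LY20] characterize optimal monitoring with finitely many ratings under moral hazard. Limits on the influence of many agents on a coarse signal are proved in [FLP98, AS00], and in terms of channel capacity by Sugaya and Wolitzky [SW26]. For our simultaneous game without rewards, the capacity argument gives a lower bound of order $\sqrt{n/\log s}$. We show that the answer is $n/\sqrt s$ for $s\le n$.

**Geometry and Coding.** The exponential saving from randomization is the phenomenon behind identification codes [AD89]. In fixed dimension, the exponent in Theorem 1 is the one in Dudley's approximation of convex bodies [Dud74], and like him we push points outward along normals. The sequences behind Theorem 2 are convexly separated in the sense of Artstein, Milman, Szarek and Tomczak-Jaegermann [AMST04], who study them up to constant factors in the exponent. Bangachev et al. [BBKP26] study related trade-offs between dimension and Euclidean margin. Here we need exact exponents in the simplex, uniformly in the dimension. We credit further tools where we use them.

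### 1.2 Our Contributions

Our upper bounds assume that the oracle knows how the game was played. Our lower bounds hold for every information structure with $s$ symbols. A scheme is *self-contained* if it never pays out more than it collects. The *stake* of a game is the deposit needed by a scheme that sees everything and only imposes fines.

**Theorem 1 (Informal).** *With $s\ge3$ symbols, every finite $n$-player game of perfect information without chance can be secured against single deviators using $O(n^{2/(s-2)})$ times its stake. For some games, no self-contained scheme does better. With two symbols and $n\ge3$, the ratio is unbounded.*

So three symbols cost a factor of $n^2$, four cost $n$, and six cost $\sqrt n$. A verdict of $\log\log n+O(1)$ bits costs only a constant factor. We also show that $O(t^2\log n)$ symbols handle coalitions of size $t$ within a factor $2t$ of the best full-information fines.

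The exponent changes when the order and number of moves are fixed.

**Theorem 2 (Informal).** *Suppose the players move in a fixed order for $r$ rounds, and every single deviation must be charged one unit. The optimal deposit of a self-contained scheme with $s\ge2$ symbols is $\Theta(r+(nr)^{2/s})$.*

Both constructions report only on the last deviator. This is not possible when honesty has to be a dominant strategy in a simultaneous game, and constant deposits then take exponentially more symbols.

**Theorem 3 (Informal).** *Suppose the players move simultaneously, and cheating must be charged one unit whatever the others do. The optimal deposit of a self-contained scheme with $s\ge2$ symbols is $\Theta(1+n/s)$. With fines only, it is $\Theta(n/\sqrt s)$ for $s\le n$ and $\Theta(\sqrt{n/\log(2s/n)})$ for $n\le s\le 2^n$.*

Sections 2 and 3 set up the model. We prove Theorems 1, 2 and 3 in Sections 4, 5 and 6, respectively.

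## 2 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$ and let $\mathbf 1$ be the all-ones vector. A *pdf* is a nonnegative vector whose entries sum to one. Throughout, $n\ge2$, $s\ge2$ and $\delta>0$. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Game Theory

Until Section 6, a *game* is a finite extensive-form game of perfect information, without chance moves, among parties $P_1,\dots,P_n$. Party $P_i$ has utility $u_i(\ell)$ at the leaf $\ell$. Parties are risk-neutral and have quasilinear utilities.

At each internal node one move is designated as *honest*, and the others are *deviations*. We write $h(v)$ for the leaf reached from the node $v$ by honest play, and $\ell_0$ for the leaf so reached from the root.

## 3 Payment Schemes

We recall the definitions of [Sch22]. An *information structure* with $s$ symbols assigns a pdf $\phi(\ell)\in\mathbb R^s$ to each leaf. A *payment scheme* is a matrix $\Lambda\in\mathbb R^{n\times s}$ with rows $\lambda_i$, where $P_i$ pays $\lambda_{ik}$ if symbol $k$ is emitted. The expected payment of $P_i$ at $\ell$ is
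$$F_i(\ell)=\langle\lambda_i,\phi(\ell)\rangle .$$
The *deposit* is $D=\max_{i,k}\lambda_{ik}$. The scheme is *self-contained* if all its column sums are nonnegative. It *uses only fines* if all its entries are nonnegative.

**Definition 1.** The scheme is *$t$-secure* if the following holds for every node $v$ and every leaf $\ell$ below $v$. If at most $t$ distinct parties deviate on the path from $v$ to $\ell$, then each such party $P_i$ satisfies
$$u_i(h(v))-F_i(h(v))\ \ge\ u_i(\ell)-F_i(\ell)+\delta .$$
We say *secure* for $1$-secure.

This is the $\delta$-strong $t$-robust security of [Sch22], with the loss required of those parties who actually deviate.

### 3.1 The Stake of a Game

Let $\ell\ne\ell_0$, and let $v$ be the node of the last deviation on the path to $\ell$. We call the owner $P_i$ of $v$ the *culprit* of $\ell$, and put
$$\pi(\ell)=h(v),\qquad g(\ell)=\delta+u_i(\ell)-u_i(\pi(\ell)).$$
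The path to $\pi(\ell)$ has one deviation fewer than the path to $\ell$. We may therefore define the *debt* recursively by $b(\ell_0)=0$ and
$$b(\ell)=\max\{0,\ g(\ell)+b^-(\ell)\}.$$
Here $b^-(\ell)=b(\pi(\ell))$ if $\pi(\ell)$ has the same culprit as $\ell$, and $b^-(\ell)=0$ otherwise. The *stake* is $R=\max_\ell b(\ell)$.

**Lemma 1.** *A scheme is secure if and only if every leaf $\ell\neq\ell_0$, with culprit $P_i$, satisfies*
$$F_i(\ell)-F_i(\pi(\ell))\ge g(\ell).\tag{1}$$
*If the symbol identifies the leaf, the least deposit of a secure scheme that uses only fines is $R$.*

*Proof.* Inequality (1) is Definition 1 for one deviation. Conversely, suppose $P_i$ alone reaches $\ell$ from $v$ with $k\ge1$ deviations. Then $\pi^k(\ell)=h(v)$, and adding $k$ instances of (1) shows that $P_i$ loses at least $k\delta$.

For the second claim, fining the culprit $b(\ell)$ and nobody else satisfies (1). Conversely, nonnegativity and (1) imply by induction that the culprit of $\ell$ pays at least $b(\ell)$. ∎

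### 3.2 Self-Contained Schemes

Rewards may be much larger than the deposit, but not for most parties. Call $P_i$ *light* if $\|\lambda_i\|_1\le4sD$.

**Lemma 2.** *In a self-contained scheme, $\sum_iF_i(\ell)\ge0$ at every leaf, and at least $n/2$ parties are light.*

*Proof.* The sum is an average of column sums. The positive entries of $\Lambda$ total at most $nsD$, and the negative entries total no more in absolute value. Thus $\sum_i\|\lambda_i\|_1\le2nsD$, and Markov's inequality applies. ∎

The schemes in the next two sections charge nothing when everybody is honest. After a deviation, they may also charge innocent parties. With few symbols, one cannot single out each party for a charge, even in expectation.

**Proposition 1.** *Suppose $\Lambda$ is self-contained, and for each $i$ there is a leaf $\ell_i$ with $F_i(\ell_i)>0$ and $F_j(\ell_i)\le0$ for all $j\ne i$. Then $s\ge n/2$.*

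*Proof.* The matrix with $(j,i)$ entry $F_j(\ell_i)/F_i(\ell_i)$ has trace $n$ and rank at most $s$. Its absolute column sums are at most $2$, so its eigenvalues have modulus at most $2$. Hence $n\le2s$. ∎

## 4 Arbitrary Games of Perfect Information

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold.*

1. *For $s\ge3$, every $n$-player game with stake $R$ has an information structure with $s$ symbols and a secure scheme with deposit at most $108\,n^{2/(s-2)}R$. The scheme uses only fines and charges nothing after honest play.*
2. *There is an $n$-player game with $R=\delta$ in which, for every $s\ge3$, every secure self-contained scheme with $s$ symbols has deposit at least $c\,n^{2/(s-2)}R$.*
3. *If $s=2$ and $n\ge3$, the deposit needed by secure self-contained schemes is unbounded over $n$-player games with $R=\delta$. The same holds for deterministic information structures with $s<n$.*

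### 4.1 Upper Bound: Blaming the Last Deviator

It suffices to give each party a pdf that it fears more than all the others.

**Lemma 3.** *Let $p_0,\dots,p_n$ be pdfs such that $\langle\lambda_i,p_i-p_j\rangle\ge R$ for all $i\in[n]$ and $j\in\{0,\dots,n\}\setminus\{i\}$. Then every $n$-player game with stake $R$ has an information structure with $\phi(\ell_0)=p_0$ for which $\Lambda$ is secure.*

*Proof.* Let $a_i=\langle\lambda_i,p_i\rangle-R$. If $\ell$ has culprit $P_i$, choose $\phi(\ell)$ on the segment from $p_0$ to $p_i$ so that $F_i(\ell)=a_i+b(\ell)$. This is possible because $\langle\lambda_i,p_0\rangle\le a_i$ and $0\le b(\ell)\le R$.

Whenever $P_i$ is not the culprit, the pdf is a mixture of pdfs $p_j$ with $j\neq i$, so $P_i$ pays at most $a_i$. Hence $F_i(\pi(\ell))\le a_i+b^-(\ell)$, and
$$F_i(\ell)-F_i(\pi(\ell))\ge b(\ell)-b^-(\ell)\ge g(\ell).\qquad∎$$

We build such pdfs from the quadratic scoring rule [Bri50]. Let $d=s-2\ge1$, and name the symbols $1,\dots,d,\bot,\top$. For $y\in[0,1]^d$ and a *level* $a\in[0,1]$, let $p(y,a)$ assign

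- probability $y_k/(3d)$ to each symbol $k\in[d]$,
- probability $(1+a-\|y\|_2^2/d)/3$ to $\bot$, and
- the remaining probability to $\top$.

The first two items total at most $1/3+2/3$, so this is a pdf. For $x\in[0,1]^d$, define the row
$$\lambda(x)=D\cdot(x_1,\dots,x_d,\tfrac12,0).$$
Then $\langle\lambda(x),p(y,a)\rangle=\frac D6\big(1+a+(\|x\|_2^2-\|x-y\|_2^2)/d\big)$. In particular,
$$\langle\lambda(x),p(x,a)\rangle\ge\frac D6,\qquad \langle\lambda(x),p(x,a)-p(y,a')\rangle=\frac D6\Big(a-a'+\frac{\|x-y\|_2^2}{d}\Big).\tag{2}$$

For every integer $M\ge1$ there are points $y_1,\dots,y_M\in[0,1]^d$ with
$$\frac{\|y_i-y_j\|_2^2}{d}\ge\frac1{18M^{2/d}}\qquad(i\ne j).\tag{3}$$
Indeed, a ball of radius $\sqrt{\varepsilon d}$ has volume at most $(2\pi e\varepsilon)^{d/2}$. This is below $1/M$ when $\varepsilon$ is the right side of (3), so the points can be chosen greedily.

*Proof of Theorem 1(1).* Take $M=n$, $p_i=p(y_i,0)$ and $\lambda_i=\lambda(y_i)$, and let $p_0$ be concentrated on $\top$. By (2) and (3), Lemma 3 applies with $D=108\,n^{2/d}R$. ∎

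### 4.2 Lower Bound: Packing the Simplex

The next lemma serves both this section and the next.

**Lemma 4.** *Let $A\ge1$, let $p_1,\dots,p_N\in\mathbb R^s$ be pdfs, and let $y_1,\dots,y_N\in\mathbb R^s$ satisfy $\|y_i\|_1\le s$. Say that $i$ beats $j$ if $\langle y_i,p_i-p_j\rangle\ge1/A$.*

*(a) If every $i$ beats every $j\ne i$, then $N\le4(5e)^sA^{(s-2)/2}$.*

*(b) If every $i$ beats every $j<i$, then $N\le68s(5e)^sA^{s/2}$.*

*Proof.* We may assume that each $y_i$ has two entries that differ by at least $1$. A constant $y_i$ beats nobody, and can be replaced by $(1,0,\dots,0)$. If the range of its entries lies in $(0,1)$, subtract the least entry from all entries and divide by the range. This preserves the hypotheses.

Define
$$Q_i=\{sp_i+\tau y_i+\beta\mathbf 1+w:\ \tau\in[1,2],\ \beta\in[0,1],\ \|w\|_\infty\le A^{-1/2}\}.$$
Suppose entries $k$ and $k'$ of $y_i$ differ by at least $1$. The part of $Q_i$ obtained with $w_k=w_{k'}=0$ is a parallelepiped, so
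$$\operatorname{vol}(Q_i)\ge|y_{ik}-y_{ik'}|\,(2A^{-1/2})^{s-2}\ge(2A^{-1/2})^{s-2}.$$
Every $z\in Q_i$ has $\|z-sp_i\|_1\le4s$. Thus all the $Q_i$ lie in the $\ell_1$-ball of radius $5s$, whose volume is $(10s)^s/s!\le(10e)^s$.

Suppose $i$ beats $j$ and $z\in Q_i$. Put $x=s(p_i-p_j)$. Since $\langle\mathbf 1,x\rangle=0$,
$$\|z-sp_j\|_2^2-\|z-sp_i\|_2^2=\|x\|_2^2+2\tau\langle y_i,x\rangle+2\langle w,x\rangle\ \ge\ \frac{2s}A-\|w\|_2^2\ \ge\ \frac sA .\tag{4}$$

In case (a), (4) shows that the $Q_i$ are disjoint. Comparing volumes gives the bound.

In case (b), fix $z$ and list the indices $i$ with $z\in Q_i$ in increasing order. The numbers $\|z-sp_i\|_2^2$ lie in $[0,16s^2]$, and by (4) they drop by at least $s/A$ at each step. So $z$ lies in at most $1+16sA\le17sA$ of the sets, and the bound from (a) grows by this factor. ∎

We now construct a game in which Lemma 3 is essentially the only way to obtain security. The game $H_L$ has zero utilities and at most $L$ stages. In each stage, the parties other than the most recent deviator are asked in order whether they pass, which is the honest move. The first one to deviate ends the stage. The game ends when everybody who is asked in a stage passes, or after $L$ deviations.

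The leaves are the words $w$ over $[n]$ of length at most $L$ with no two equal adjacent letters. We have $\pi(wi)=w$ and $R=\delta$. Security says that
$$F_i(wi)\ge F_i(w)+\delta\quad\text{whenever $|w|<L$ and $w$ does not end in $i$.}\tag{5}$$

**Lemma 5.** *A secure self-contained scheme for $H_L$ has $D\ge\delta$. If $D\le\delta(L-1)/(2n)$, there are leaves whose pdfs $p_1,\dots,p_n$ satisfy $\langle\lambda_i,p_i-p_j\rangle\ge\delta/2$ for all $i\ne j$.*

*Proof.* By Lemma 2, some party has $F_i(\ell_0)\ge0$, so (5) gives $D\ge\delta$.

Let $a_i(k)$ be the maximum of $F_i(w)$ over the leaves of length at most $k$ that end in $i$. Then
$$F_i(\ell_0)\le a_i(1)\le\dots\le a_i(L)\le D .$$
By Lemma 2, $\sum_i(a_i(L)-a_i(1))\le nD$. Hence some $k\in[L-1]$ has
$$\sum_i\big(a_i(k+1)-a_i(k)\big)\le\frac{nD}{L-1}\le\frac\delta2 .$$
Let $w_i$ attain $a_i(k)$, and put $p_i=\phi(w_i)$. For $j\ne i$, (5) gives
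$$F_i(w_j)+\delta\le F_i(w_ji)\le a_i(k+1)\le F_i(w_i)+\delta/2.\qquad∎$$

*Proof of Theorem 1(2) and (3).* For (2), take $L=2n^3+1$. If $D>\delta n^2$ we are done. Otherwise Lemma 5 applies. Use Lemma 4(a) on the light parties, with $y_i=\lambda_i/(4D)$ and $A=8D/\delta$, to get
$$n\le8(5e)^s(8D/\delta)^{(s-2)/2}.$$
Since $(8(5e)^s)^{2/(s-2)}\le64(5e)^6$ for $s\ge3$, the claim follows.

For (3), note that the pdfs in Lemma 5 are distinct, and none is a convex combination of the others. With two symbols this forces $n\le2$. For a deterministic information structure it forces $n\le s$. In the cases of (3) we therefore have $D>\delta(L-1)/(2n)$ for every $L$. ∎

### 4.3 Logarithmic Alphabets and Coalitions

Using the set systems of identification codes, we can bring the overhead close to $1$ and also handle coalitions. Let $R_t$ be the least deposit of a $t$-secure scheme that uses only fines when the symbol identifies the leaf.

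**Proposition 2.** *For every game, every $\eta\in(0,1/2]$ and every $t\ge1$, fines suffice to obtain*

*(a) security with $O(\eta^{-2}\log n)$ symbols and deposit $R/(1-\eta)$, and*

*(b) $t$-security with $O(t^2\log n)$ symbols and deposit $2tR_t$.*

*Proof.* Let $k=\lceil12\eta^{-1}\ln n\rceil$ and $q=\lceil2/\eta\rceil$. Let $E_1,\dots,E_n\subseteq[k]\times[q]$ be the graphs of independent uniformly random functions. By Chernoff's bound, a given pair shares more than $\eta k$ elements with probability at most $e^{-\eta k/6}\le n^{-2}$. Fix sets for which no pair does. The symbols are $\top$ and the elements of $[k]\times[q]$. Party $P_i$ is fined $D$ on $E_i$ and nothing elsewhere.

For (a), apply Lemma 3 with $p_i$ uniform on $E_i$ and $p_0$ concentrated on $\top$.

For (b), we may assume $R_t>0$. Take $\eta=1/(4t)$ and $D=2tR_t$, and let $f_i(\ell)\in[0,R_t]$ be $t$-secure fines under full information. Let $S(\ell)$ consist of the last $t$ distinct deviators on the path to $\ell$, or all of them if there are fewer.

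For each $i\in S(\ell)$, at least $k/2$ elements of $E_i$ lie in no other $E_j$ with $j\in S(\ell)$. Spread probability $(R_t+f_i(\ell))/D\le1/t$ evenly over these elements, and give the remaining probability to $\top$. Then $F_i(\ell)=R_t+f_i(\ell)$ for $i\in S(\ell)$. For $j\notin S(\ell)$ we have $F_j(\ell)\le2\eta D=R_t$.

In every inequality of Definition 1, the deviator belongs to $S(\ell)$. Hence $F_i(\ell)-F_i(h(v))\ge f_i(\ell)-f_i(h(v))$, and $t$-security is preserved. ∎

## 5 Case Study: Protocols with a Fixed Order of Play

An *$r$-round game* has at most $nr$ moves on each path, made in the cyclic order $P_1,\dots,P_n$. Let $B_{n,r}$ be the one whose tree is complete and binary of depth $nr$, and whose utilities are zero.

**Theorem 2.** *Let $T=r+(nr)^{2/s}$ and $\gamma>0$. Every $r$-round game with $g(\ell)\le\gamma$ for all $\ell\ne\ell_0$ has an information structure with $s$ symbols and a secure scheme with deposit at most $108\gamma T$. The scheme uses only fines and charges nothing after honest play. Conversely, every secure self-contained scheme for $B_{n,r}$ with $s$ symbols has deposit $\Omega(\delta T)$.*

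Since $g\equiv\delta$ in $B_{n,r}$, the two bounds match.

*Proof. Upper bound.* The pdf will depend only on the time of the last deviation, and honest play emits $\top$. For $s=2$, emit $\bot$ with probability $k/(nr)$ if the last deviation was move $k$, and fine everybody $\gamma nr$ on $\bot$. This satisfies (1).

For $d=s-2\ge1$, let $M=\lfloor T^{d/2}\rfloor$ and take points as in (3). Split each round in the same way into $B=\lceil n/M\rceil$ consecutive blocks of at most $M$ moves. Number the blocks $1,\dots,rB$ in order of time. Since $M\ge\frac12(nr)^{d/s}$,
$$rB\le r+nr/M\le r+2(nr)^{2/s}\le2T .$$
A party in position $j$ of its block gets the row $\lambda(y_j)$. If the last deviation is in position $j$ of block $\beta$, the oracle uses $p(y_j,\beta/(rB))$.

Consider a leaf $\ell\ne\ell_0$. There are three possibilities for the preceding deviation.

- There is none. By (2), the left side of (1) is at least $D/6$.
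- It lies in an earlier block. The levels differ by at least $1/(2T)$, so the left side is at least $D/(12T)$.
- It lies in the same block, in another position. By (2) and (3), the left side is at least $D/(108M^{2/d})\ge D/(108T)$.

Thus $D=108\gamma T$ suffices.

*Lower bound.* Identify a leaf of $B_{n,r}$ with the set $S\subseteq[nr]$ of times at which somebody deviated. Some party has $F_i(\emptyset)\ge0$. Letting that party alone deviate $r$ times, (1) gives $D\ge r\delta$.

If move $k$ belongs to $P_i$, let $p_k$ maximize $\langle\lambda_i,\cdot\rangle$ over $\{\phi(S):S\subseteq[k]\}$. For $j<k$ we have $p_j=\phi(S)$ for some $S\subseteq[j]$, so
$$\langle\lambda_i,p_k\rangle\ge F_i(S\cup\{k\})\ge F_i(S)+\delta=\langle\lambda_i,p_j\rangle+\delta .$$
At least $nr/2$ moves belong to light parties. Apply Lemma 4(b) to these moves, with rows divided by $4D$ and $A=4D/\delta$. We obtain
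$$nr\le136s(5e)^s(4D/\delta)^{s/2}.$$
Since $(136s)^{2/s}\le272$, this gives $D=\Omega(\delta(nr)^{2/s})$. ∎

## 6 Simultaneous Moves

Now let each party choose $x_i\in\{0,1\}$ simultaneously, where $1$ means cheating, and let all utilities be zero. The oracle uses a pdf $\phi(x)$, and $F_i(x)=\langle\lambda_i,\phi(x)\rangle$. Honesty is *$\delta$-dominant* if
$$F_i(1,x_{-i})-F_i(0,x_{-i})\ge\delta\quad\text{for all $i$ and $x_{-i}$.}\tag{6}$$

**Theorem 3.** *Among all information structures with $s$ symbols, the least deposit that makes honesty $\delta$-dominant is*

1. *$\Theta(\delta(1+n/s))$ for self-contained schemes;*
2. *$\Theta(\delta n/\sqrt s)$ for schemes that use only fines, if $s\le n$;*
3. *$\Theta(\delta\sqrt{n/\log(2s/n)})$ for schemes that use only fines, if $n\le s\le2^n$.*

### 6.1 Upper Bounds

**Part 1.** Split the parties into at most $s-1$ groups of size at most $m=\lceil n/(s-1)\rceil$. The oracle picks a uniformly random party. It announces that party's group if the party was honest, and $\bot$ otherwise. Everybody pays $m\delta$, and each member of an announced group gets back $n\delta$. This is self-contained with deposit $m\delta$. Cheating lowers a party's chance of receiving $n\delta$ by $1/n$, so (6) holds.

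For fines we use unbiased quantization, as in [GKMM21]. Suppose the convex hull of $v_1,\dots,v_s\in\{\pm1\}^m$ contains $[0,\eta]^m$. Split the parties into $m$ groups of size at most $\lceil n/m\rceil$. Let $z_j(x)$ be the number of cheaters in group $j$, divided by $\lceil n/m\rceil$. Choose $\phi(x)$ so that $\sum_k\phi_k(x)v_k=\eta z(x)$.

On symbol $k$, fine each member of group $j$ the amount $D$ if $v_{kj}=1$. The expected fine is $D(1+\eta z_j)/2$, so (6) holds with
$$D=2\delta\lceil n/m\rceil/\eta .\tag{7}$$

**Part 2.** Let $m$ be a power of two with $s/4<m\le s/2$. Take the rows of a Hadamard matrix of order $m$ and their negatives. The rows are orthogonal and have length $\sqrt m$, so the convex hull contains the Euclidean unit ball. We may take $\eta=1/\sqrt m$, and (7) gives $D\le8\delta n/\sqrt s$.

**Part 3.** We take $m=n$. Suitable sign vectors are known from the theory of random polytopes [LPRT05]. We include a short proof by the method of [Nas19]. It uses the $\varepsilon$-net theorem [KPW92]: for finite $X\subset\mathbb R^n$ and $\varepsilon\le1/2$, some subset of $X$ of size $O((n/\varepsilon)\log(1/\varepsilon))$ meets every halfspace containing at least $\varepsilon|X|$ points of $X$.

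Let $k\in[n]$, and split the coordinates into $k$ blocks $I$ of size at most $2n/k$. Fix $w\in\mathbb R^n$, and let $v$ be uniform in $\{\pm1\}^n$. The variable $\langle v_I,w_I\rangle$ is symmetric, with variance $\|w_I\|_2^2$ and fourth moment at most $3\|w_I\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|w_I\|_2/2$ with probability at least $3/32$. So with probability at least $(3/32)^k$,
$$\langle v,w\rangle\ge\tfrac12\sum_I\|w_I\|_2\ge\eta\|w\|_1,\qquad\text{where }\eta=\sqrt{k/(8n)}.$$
Hence, for an absolute constant $C\ge2$, a set of at most $C^kn$ sign vectors contains such a $v$ for every $w$. By separation, its convex hull contains $[-\eta,\eta]^n$.

For $s\ge Cn$, take $k=\lfloor\log_C(s/n)\rfloor$, and (7) gives the bound. For $n\le s<Cn$, use Part 2 with $n$ symbols.

### 6.2 Lower Bounds

We view the expected payments as a vector field and integrate by parts. This is the idea of the fingerprinting and score arguments in differential privacy [DSS+15, CWZ23]. Here the test distribution is built from the columns $c_1,\dots,c_s$ of the payment scheme itself.

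**Lemma 6.** *Assume (6). Let $Z=W+\Lambda\theta$, where $W$ is a standard Gaussian vector in $\mathbb R^n$ and $\theta\in\mathbb R^s$ is independent of $W$ with mean zero. Suppose that the density $\rho$ of $Z$ satisfies $|\langle c_k,\nabla\rho\rangle|\le K\rho$ for all $k$, and that $N$ coordinates of $Z$ have variance at most $3$. Then $K\ge\delta N/9$.*

*Proof.* For $z\in\mathbb R^n$, let the parties cheat independently, where $P_i$ does so with probability $(z_i+3)/6$, truncated to $[0,1]$. Let $\bar\phi(z)$ be the resulting pdf of the symbol, and put
$$V(z)=\Lambda\bar\phi(z)=\sum_k\bar\phi_k(z)\,c_k .$$
The field $V$ is bounded and Lipschitz. By (6), $\partial_iV_i\ge\delta/6$ when $|z_i|<3$, and $\partial_iV_i=0$ when $|z_i|>3$. By Chebyshev's inequality, $N$ coordinates have $\Pr[|Z_i|<3]\ge2/3$.

The density $\rho$ is a mixture of Gaussians, so it is smooth with integrable gradient. Integration by parts gives
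$$\frac{\delta N}9\le\int\rho\operatorname{div}V=-\sum_k\int\bar\phi_k\,\langle c_k,\nabla\rho\rangle\le K\int\rho\sum_k\bar\phi_k=K.\qquad∎$$

**Parts 1 and 2.** Lemma 2 and (6) give $D\ge\delta$. Let the $\theta_k$ be independent Laplace variables of rate $\alpha$, that is, with density $\frac\alpha2e^{-\alpha|\xi|}$. Shifting $\theta_k$ shows that $\rho(z+\tau c_k)\le e^{\alpha|\tau|}\rho(z)$, so we may take $K=\alpha$. Moreover,
$$\operatorname{Var}Z_i=1+2\|\lambda_i\|_2^2/\alpha^2 .$$
For a self-contained scheme, take $\alpha=4sD$. All light parties have variance at most $3$, and Lemma 6 gives $D\ge\delta n/(72s)$. For fines, take $\alpha=D\sqrt s$. All parties have variance at most $3$, and we get $D\ge\delta n/(9\sqrt s)$.

**Part 3.** We make $\theta$ sparse. Put $\kappa=n/s$, $\alpha=D\sqrt n$ and $w_0=\sqrt{2\ln(2/\kappa)}\ge1$. Independently for each $k$, let $\theta_k$ be Laplace of rate $\alpha$ with probability $\kappa$, and zero otherwise. Then
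$$\operatorname{Var}Z_i\le1+2\kappa sD^2/\alpha^2=3 .$$
We claim that $K=\alpha(1+w_0)$ is admissible. Lemma 6 then gives $D\ge\delta\sqrt n/(9(1+w_0))$, as required.

Fix $k$ with $c_k\ne0$, and let $a=\alpha/\|c_k\|_2\ge1$. Let $\psi$ be the standard Gaussian density on $\mathbb R$, and let $\zeta$ be its convolution with the Laplace density of rate $a$. The density of $W+\theta_kc_k$ is the product of a Gaussian density on $c_k^\perp$ and, in the direction of $c_k$, the density
$$f=(1-\kappa)\psi+\kappa\zeta .$$
The density $\rho$ is a mixture of translates of this product. Since $\|c_k\|_2(a+w_0)\le\alpha(1+w_0)$, it suffices to show that $|f'|\le(a+w_0)f$.

By symmetry, consider $u\ge0$, and let $w=\max\{0,u-a\}$. We have $|\zeta'|\le a\zeta$ and $|\psi'(u)|\le(a+w)\psi(u)$, so
$$|f'(u)|\le af(u)+w(1-\kappa)\psi(u).$$
If $w\le w_0$ we are done. Otherwise,
$$\frac{\zeta(u)}{\psi(u)}\ge\frac a2\int_0^\infty e^{w\xi-\xi^2/2}\,d\xi\ge\frac12e^{w^2/2}.$$
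Hence $w\psi(u)\le(2/\kappa)\,we^{-w^2/2}f(u)\le w_0f(u)$, because $we^{-w^2/2}$ decreases for $w\ge1$. This proves the claim and completes the proof of Theorem 3. ∎

## 7 Conclusion and Future Work

We determined, up to absolute constants, the worst-case deposit that an alphabet of $s$ symbols requires in three settings. For deposits of the order of the stake, sequential games need $\Theta(\log n)$ symbols. Dominant strategies need $\Theta(n)$ symbols if rewards are allowed, and $2^{\Theta(n)}$ if they are not.

Two questions remain open. For coalitions we have the upper bound of Proposition 2, but not the exact trade-off. Also, our hard games have short descriptions but exponentially many leaves, and we do not know the right exponent for game trees of polynomial size.

## References

- [AD89] R. Ahlswede and G. Dueck. Identification via channels. *IEEE Trans. Inf. Theory* 35, 1989.
- [AMST04] S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geom. Funct. Anal.* 14, 2004.
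- [AS00] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econ. Theory* 92, 2000.
- [BBKP26] K. Bangachev, G. Bresler, J. Kogan and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- [Bri50] G. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78, 1950.
- [CWZ23] T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- [Dud74] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
- [FLP98] D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *J. Econ. Theory* 79, 1998.
- [GK20] M. George and S. Kamara. Adversarial level agreements for two-party protocols. Cryptology ePrint Archive, 2020.
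- [GKMM21] V. Gandikota, D. Kane, R. Maity and A. Mazumdar. vqSGD: vector quantized stochastic gradient descent. *AISTATS*, 2021.
- [Hol82] B. Holmström. Moral hazard in teams. *Bell J. Econ.* 13, 1982.
- [KPW92] J. Komlós, J. Pach and G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.* 7, 1992.
- [LPRT05] A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195, 2005.
- [LY20] A. Li and M. Yang. Optimal incentive contract with endogenous monitoring technology. *Theoretical Economics* 15, 2020.
- [Nas19] M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.* 61, 2019.
- [Sch22] N. I. Schwartzbach. Payment schemes from limited information with applications in distributed computing. *EC*, 2022. Statements are cited from arXiv:2107.08748.
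- [SW26] T. Sugaya and A. Wolitzky. Repeated games with many players. Manuscript, April 2026.
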